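\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{ass}[proposition]{Assumption}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}

\title{A short proof of the worst case complexity bounds\\
for linesearch-type derivative-free algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brilli, Kimiaei, Liuzzi and Lucidi studied two derivative-free algorithms that minimize a smooth non-convex function of $n$ variables by coordinate linesearches. They showed that a gradient of norm at most $\epsilon$ is reached within $\mathcal O(n^2\epsilon^{-2})$ iterations and $\mathcal O(n^3\epsilon^{-2})$ function evaluations. We give a short self-contained proof which treats the two algorithms together and never separates successful from unsuccessful iterations. With the algorithms and the assumptions unchanged, it also saves a factor $n$ in both bounds.

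\medskip\noindent\textbf{AMS classification:} 90C56
\end{abstract}

\section{Introduction}

We are interested in methods that solve
\begin{equation}\tag{P}
\min_{x\in\R^n}\ f(x)
\end{equation}
from function values alone. The objective is bounded from below and has a Lipschitz continuous gradient, but it need not be convex.

Direct search with sufficient decrease finds a point with $\|\nabla f(x)\|\le\epsilon$ within $\mathcal O(n\epsilon^{-2})$ iterations and $\mathcal O(n^2\epsilon^{-2})$ evaluations \cite{V}. A particularly simple analysis is available when the step size is never increased \cite{KR}. For methods that extrapolate along the search directions, Brilli, Kimiaei, Liuzzi and Lucidi \cite[Propositions 4.1 and 4.2, and Section 5]{BKLL} obtained the bounds $\mathcal O(n^2\epsilon^{-2})$ and $\mathcal O(n^3\epsilon^{-2})$. Their result concerns a Linesearch Algorithm Model (LAM) equipped with either of two linesearches. The proof bounds the gradient case by case, checks in four cases that a merit function decreases, and counts the evaluations by a separate argument for each linesearch.

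The closest later work we know is \cite{BCLL}, which allows bound constraints and changes the step size update. For that method the bounds of direct search are recovered, and the total number of iterates that are not $\epsilon$-stationary is shown to be $\mathcal O(n^2\epsilon^{-2})$. A version for noisy functions is studied in \cite{DLL}. Both papers retain the merit function and the division into cases.

Here we prove the theorem of \cite{BKLL} from three observations. First, every linesearch, whether it succeeds or fails, passes over a point where the directional derivative is small. Second, the largest tentative step obeys one linear recursive inequality, valid at all iterations. These two facts give $\sum_k\|\nabla f(x_k)\|^2=\mathcal O(n)$. Third, the steps are bounded and shrink at most by a fixed factor per iteration, so they cannot be expanded often. The resulting bounds for the original LAM are $\mathcal O(n\epsilon^{-2})$ iterations and $\mathcal O(n^2\epsilon^{-2})$ evaluations.

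The ingredients have precedents. Bounding the gradient at every iteration by the step sizes, and then summing squares, is the plan of \cite{BKLL}. For direct search, the step sizes are summed by means of their geometric decay in \cite{GRVZ}. Comparing both the gradient and the decrease with the Euclidean length of a whole sweep is familiar from cyclic coordinate descent \cite{BT}. Multiplying the step size updates is the usual way to count unsuccessful iterations, as in \cite{V}; we use it to count expansions.

Section \ref{sec:algo} recalls the algorithms. Section \ref{sec:asymp} bounds the gradient and the step sizes and deduces convergence. Section \ref{sec:complexity} contains the two complexity bounds and compares the constants with those of \cite{BKLL}. Section \ref{sec:conclusion} closes with two variants of LAM.

\section{The linesearch-type algorithms}\label{sec:algo}

The framework of \cite{BKLL} is the following, where $e_1,\dots,e_n$ are the coordinate vectors.

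\medskip\noindent\fbox{\parbox{0.97\textwidth}{
\centerline{\textbf{Linesearch Algorithm Model (LAM)}}\medskip
\textbf{Data.} $c,\theta\in(0,1)$, $x_0\in\R^n$, and $\tilde\alpha_0^i>0$, $d_0^i=e_i$ for $i=1,\dots,n$.\par\smallskip
\textbf{For} $k=0,1,\dots$\par
\qquad Set $y_k^1=x_k$ and $\Delta_k=\max_i\tilde\alpha_k^i$.\par
\qquad \textbf{For} $i=1,\dots,n$\par
\qquad\qquad Set $\bar\alpha_k^i=\max\{\tilde\alpha_k^i,c\Delta_k\}$.\par
\qquad\qquad Let $(\alpha_k^i,d_{k+1}^i)$ be the output of \texttt{DF-Linesearch}$(\bar\alpha_k^i,y_k^i,d_k^i)$.\par
\qquad\qquad Set $\tilde\alpha_{k+1}^i=\theta\bar\alpha_k^i$ if $\alpha_k^i=0$, and $\tilde\alpha_{k+1}^i=\alpha_k^i$ otherwise.\par
\qquad\qquad Set $y_k^{i+1}=y_k^i+\alpha_k^id_{k+1}^i$.\par
\qquad Set $x_{k+1}=y_k^{n+1}$.
}}\medskip

The two linesearches, called \emph{standard} and \emph{new} in \cite{BKLL}, differ only in the point with which an expanded step is compared.

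\medskip\noindent\fbox{\parbox{0.97\textwidth}{
\centerline{\textbf{DF-Linesearch}$(\bar\alpha,y,d)$}\medskip
\textbf{Data.} $\gamma>0$, $\delta\in(0,1)$.\par\smallskip
\textbf{Step 1.} Let $\hat d$ be the first of $d,-d$ such that $f(y+\bar\alpha\hat d)\le f(y)-\gamma\bar\alpha^2$, and set $\alpha=\bar\alpha$. If neither direction passes this test, return $(\alpha,\hat d)=(0,d)$.\par\smallskip
\textbf{Step 2.} Replace $\alpha$ by $\alpha/\delta$ (an \emph{expansion}) for as long as
\[
f\Big(y+\frac\alpha\delta\,\hat d\Big)\le f(y+\beta\hat d)-\gamma\Big(\frac\alpha\delta-\beta\Big)^2,
\qquad\text{where }\beta=\begin{cases}0&\text{(standard)},\\ \alpha&\text{(new)}.\end{cases}
\]
\textbf{Step 3.} Return $(\alpha,\hat d)$.
}}\medskip

We write $s_k=\|x_{k+1}-x_k\|$ for the Euclidean length of the $k$-th sweep. Since $d_k^i=\pm e_i$ and $c<1$,
\begin{equation}\label{eq:basic}
s_k^2=\sum_{i=1}^n(\alpha_k^i)^2,\qquad c\Delta_k\le\bar\alpha_k^i\le\Delta_k.
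\end{equation}

\section{Asymptotic convergence of LAM}\label{sec:asymp}

All statements below apply to both linesearches, under the same hypotheses as in \cite{BKLL}.

\begin{ass}
The function $f$ is continuously differentiable, and there are constants $L$ and $f_{\min}$ with $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ and $f(x)\ge f_{\min}$ for all $x,y\in\R^n$.
\end{ass}

Put $\sigma=\gamma$ for the standard linesearch and $\sigma=\gamma(1-\delta)/(1+\delta)$ for the new one. We begin with a single call of the procedure.

\begin{proposition}\label{prop:ls}
The DF-Linesearch terminates. If $(\alpha,\hat d)$ is its output, $\varphi(t)=f(y+t\hat d)$ and $\rho=\max\{\bar\alpha,\alpha/\delta\}$, then
\begin{itemize}
\item[\rm(i)] $\varphi(\alpha)\le\varphi(0)-\sigma\alpha^2$;
\item[\rm(ii)] $|\varphi'(t)|\le\gamma\rho$ for some $t\in[-\rho,\rho]$.
\end{itemize}
\end{proposition}

\begin{proof}
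Inequality (i) is trivial for $\alpha=0$. Otherwise it holds on entering Step 2, since $\sigma\le\gamma$, and it still holds after each expansion: for the standard linesearch it is the test just passed, and for the new one it is preserved because $\sigma+\gamma(1/\delta-1)^2=\sigma/\delta^2$. As $f\ge f_{\min}$, this keeps $\alpha$ bounded, so Step 2 terminates.

Suppose that (ii) is false. Then on $[-\rho,\rho]$ the continuous function $\varphi'$ has constant sign and $|\varphi'|>\gamma\rho$. Every test made by the procedure has the form
\[
\varphi(b)\le\varphi(a)-\gamma(b-a)^2,\qquad\text{with } a,b\in[-\rho,\rho],\quad 0<|b-a|\le\rho,
\]
and the Mean Value Theorem gives $|\varphi(b)-\varphi(a)|>\gamma\rho|b-a|\ge\gamma(b-a)^2$. So a test is passed exactly when the move from $a$ to $b$ is downhill. Hence Step 1 accepts the downhill direction, and then no test of Step 2 fails. This contradicts termination.
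\end{proof}

Part (ii) yields a bound on the gradient at every iterate.

\begin{proposition}\label{prop:grad}
For every $k$,
\[
\|\nabla f(x_k)\|^2\le n(\gamma+L)^2\big(\Delta_k^2+s_k^2/\delta^2\big).
\]
\end{proposition}

\begin{proof}
Let $r=(\Delta_k^2+s_k^2/\delta^2)^{1/2}$. Take $\rho$ and $t$ from Proposition \ref{prop:ls}(ii) for the $i$-th linesearch of iteration $k$, and let $z=y_k^i+td_{k+1}^i$. By \eqref{eq:basic} we have $\rho^2\le\Delta_k^2+(\alpha_k^i/\delta)^2\le r^2$ and, the directions being orthonormal,
\[
\|z-x_k\|^2=\sum_{j<i}(\alpha_k^j)^2+t^2\le\sum_{j<i}(\alpha_k^j)^2+\Delta_k^2+(\alpha_k^i/\delta)^2\le r^2.
\]
Thus $|\partial_if(x_k)|\le|\partial_if(z)|+L\|z-x_k\|\le(\gamma+L)r$. Square and sum over $i$.
\end{proof}

Part (i) controls the step sizes. Let $S=(f(x_0)-f_{\min})/\sigma$.

\begin{proposition}\label{prop:steps}
For every $K\ge0$,
\[
\sum_{k<K}s_k^2\le S\qquad\text{and}\qquad
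\Delta_K^2+(1-\theta^2)\sum_{k<K}\Delta_k^2\le\Delta_0^2+S.
\]
\end{proposition}

\begin{proof}
Adding Proposition \ref{prop:ls}(i) over one sweep gives $\sigma s_k^2\le f(x_k)-f(x_{k+1})$, which telescopes to the first inequality. Each $\tilde\alpha_{k+1}^i$ is either $\theta\bar\alpha_k^i\le\theta\Delta_k$ or $\alpha_k^i\le s_k$. Therefore
\begin{equation}\label{eq:rec}
\Delta_{k+1}^2\le\theta^2\Delta_k^2+s_k^2,
\end{equation}
and summing over $k<K$ gives the second inequality.
\end{proof}

\begin{corollary}\label{cor:sum}
The iterates of LAM satisfy
\[
\sum_{k=0}^\infty\|\nabla f(x_k)\|^2\le nC,\qquad\text{where}\quad
C=(\gamma+L)^2\left(\frac{\Delta_0^2+S}{1-\theta^2}+\frac S{\delta^2}\right).
\]
In particular, $\nabla f(x_k)\to0$.
\end{corollary}

\begin{proof}
Sum Proposition \ref{prop:grad} over $k$ and apply Proposition \ref{prop:steps}.
\end{proof}

\begin{remark}
In \cite{BKLL} the distance $\|y_k^i-x_k\|$ is estimated by $\sqrt n\,\Delta_{k+1}$. We estimate it by $s_k$, whose squares are summable with no loss in $n$. This is where the factor $n$ is saved.
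\end{remark}

\section{Complexity bounds for LAM in the non-convex case}\label{sec:complexity}

For $\epsilon\in(0,1)$, let $K_\epsilon$ be the first index $k$ with $\|\nabla f(x_k)\|\le\epsilon$. The constants hidden in $\mathcal O(\cdot)$ depend only on $L$, $f(x_0)-f_{\min}$, $\Delta_0$ and the parameters $c,\theta,\gamma,\delta$.

\begin{proposition}\label{prop:iter}
At most $nC\epsilon^{-2}$ indices $k$ satisfy $\|\nabla f(x_k)\|\ge\epsilon$. In particular,
\[
K_\epsilon\le nC\epsilon^{-2}=\mathcal O(n\epsilon^{-2}).
\]
\end{proposition}

\begin{proof}
Each such index contributes at least $\epsilon^2$ to the series in Corollary \ref{cor:sum}.
\end{proof}

It remains to count the function evaluations.

\begin{proposition}\label{prop:eval}
Let $R=\sqrt{\Delta_0^2+S}\,/(c\Delta_0)$. For every $K\ge0$, the number $N_K$ of function evaluations used to produce $x_K$ satisfies
\[
N_K\le1+3nK+n\,\frac{K\ln(1/\theta)+\ln R}{\ln(1/\delta)}.
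\]
In particular, $N_{K_\epsilon}=\mathcal O(n^2\epsilon^{-2})$.
\end{proposition}

\begin{proof}
Let $h_k^i\ge0$ be the number of expansions in the $i$-th linesearch of iteration $k$. This linesearch costs at most $3+h_k^i$ new evaluations: two in Step 1, one per expansion, and one for the test that ends Step 2. Whatever its outcome,
\[
\bar\alpha_{k+1}^i\ge\tilde\alpha_{k+1}^i\ge\theta\,\delta^{-h_k^i}\,\bar\alpha_k^i.
\]
Multiply these inequalities over $k<K$ and put $H^i=\sum_{k<K}h_k^i$. By \eqref{eq:basic} and Proposition \ref{prop:steps},
\[
\theta^K\delta^{-H^i}\le\frac{\bar\alpha_K^i}{\bar\alpha_0^i}\le\frac{\Delta_K}{c\Delta_0}\le R,
\qquad\text{so that}\qquad
H^i\le\frac{K\ln(1/\theta)+\ln R}{\ln(1/\delta)}.
\]
Counting $f(x_0)$ as well, $N_K\le1+3nK+\sum_iH^i$, which gives the bound. The last claim follows from Proposition \ref{prop:iter}.
\end{proof}

This completes the proof of the theorem of \cite{BKLL}. The remark below serves only to compare the explicit constants.

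\begin{remark}
Let $w=c^2\gamma/2$ and $c_1=(\gamma+L(\sqrt n+1))/\min\{\theta,\delta\}$. The bound displayed in \cite[Proposition 4.1]{BKLL} reads
\begin{equation}\label{eq:old}
K_\epsilon-1\le\left\lceil\frac{nc_1^2\,(f(x_0)-f_{\min}+w\Delta_0^2)}{\tilde c\,\epsilon^2}\right\rceil,
\end{equation}
with $\tilde c=\min\{2w,\gamma-w\}$. This value of $\tilde c$ needs two corrections. Unsuccessful iterations require $\tilde c\le w/q$, where $q=\theta^2/(1-\theta^2)$; this term does appear in \cite[Theorem 3]{BCLL}. Moreover, the new linesearch guarantees a decrease of $\sigma\alpha^2$ rather than $\gamma\alpha^2$, so $\gamma-w$ should be $\sigma-w$. Proposition \ref{prop:iter} implies the corrected bound. Indeed, for any $w>0$ and any $0<\tilde c\le\min\{w/q,\sigma-w\}$ we have $q\tilde c\le w$ and $(1+q)\tilde c\le\sigma$, whence
\[
C\le c_1^2\big(q\Delta_0^2+(1+q)S\big)\le c_1^2\,\frac{w\Delta_0^2+f(x_0)-f_{\min}}{\tilde c}.
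\]

To see that corrections are necessary, take $f(u,v)=v^2/2-\arctan u$, $x_0=(0,1)$, initial steps $(1,2)$ and $\gamma=c=\epsilon=1/2$. While the tentative step in $v$ exceeds $1$, the linesearch in $v$ fails, so $v=1$ and $\|\nabla f\|\ge1$. That step shrinks at most by the factor $\theta$ per iteration, so $K_\epsilon\to\infty$ as $\theta\to1$. With the new linesearch, $K_\epsilon\to\infty$ also as $\delta\to1$. In that limit the expansion test in $u$ is eventually passed on any bounded range of $\alpha$, so $\alpha_0^1\to\infty$, and at iteration $1$ the tentative step in $v$ is at least $c\alpha_0^1$. In both limits the uncorrected right-hand side of \eqref{eq:old} stays bounded. A term such as $\ln R$ in Proposition \ref{prop:eval} is likewise unavoidable, since for this $f$ the first linesearch makes arbitrarily many expansions as $\Delta_0\to0$.
\end{remark}

\section{Conclusions}\label{sec:conclusion}

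With either linesearch, LAM reaches a gradient of norm at most $\epsilon$ within $\mathcal O(n\epsilon^{-2})$ iterations and $\mathcal O(n^2\epsilon^{-2})$ function evaluations. These are the orders known for direct search \cite{V}, so moving the point during a sweep costs no extra power of $n$.

The proof also covers two variants. In the modified LAM of \cite[Section 5]{BKLL}, all $n$ linesearches start from $x_k$, and $x_{k+1}$ is the best of the resulting points. It suffices to redefine $s_k=\max_i\alpha_k^i$. Then $\sigma s_k^2\le f(x_k)-f(x_{k+1})$ and \eqref{eq:rec} still hold, and in the proof of Proposition \ref{prop:grad} we simply have $\|z-x_k\|\le\rho\le r$.

In the method of \cite{BCLL}, applied to (P), a failed coordinate keeps its step, $\tilde\alpha_{k+1}^i=\bar\alpha_k^i$, whenever $x_{k+1}\ne x_k$. At such an iteration $s_k\ge c\Delta_k$, so $\Delta_{k+1}\le\max\{\Delta_k,s_k\}\le s_k/c$. Hence \eqref{eq:rec} holds with $s_k/c$ in place of $s_k$, and all our bounds hold with $S/c^2$ in place of $S$. In the unconstrained case, this lowers the bound of \cite[Theorem 5]{BCLL} on the total number of iterates with $\|\nabla f(x_k)\|\ge\epsilon$ from $\mathcal O(n^2\epsilon^{-2})$ to $\mathcal O(n\epsilon^{-2})$.

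\end{document}
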